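# Minimax estimation for semi-functional linear regression models with partially contaminated curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust estimators for regression on a functional covariate usually treat each curve as either clean or outlying. A spike or a faulty stretch, however, spoils only part of a curve, and it may occur in every curve of the sample. We determine how accurately the slope of a semi-functional linear model can then be estimated. An adversary alters the $n$ curves on sets of measure at most $\ell_1,\dots,\ell_n$. If the curves have smoothness $H$ and the prediction rate for clean data is $n^{-s/(2s+1)}$, the minimax prediction error is, up to logarithmic factors,
$$\inf_{0<h\le1}\Big[h^s+\frac1{\sqrt{nh}}+\frac1n\sum_{i=1}^n\min\big\{1,(\ell_i/h)^{H+1}\big\}\Big].$$
When a fraction $\varepsilon=n^{-a}$ of the curves is altered on sets of measure $\ell=n^{-b}$, we find the exact order, logarithm included:
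$$n^{-s/(2s+1)}+\min\Big\{\varepsilon,\ \big(\varepsilon\,\ell^{H+1}\sqrt{\log n}\big)^{s/(s+H+1)}\Big\}.$$
One $B$-spline estimator attains these rates without knowing the $\ell_i$, the covariance operator or the error law. The lower bounds hold even if every altered set is an interval whose position is disclosed. The same rates therefore govern curves with informatively missing fragments.

**Keywords:** $B$-splines; Cellwise outliers; Functional data analysis; Minimax rates; Partial linear models; Robust estimation

**AMS Subject Classification:** 62G35; 62G20; 62R10

## 1 Introduction

Regression on a curve becomes tractable when the curve acts linearly, and it stays flexible when a scalar covariate acts through an unspecified function. The semi-functional linear model $y=\langle X,\beta_0\rangle+\eta_0(z)+e$ combines these two features. For clean data its attainable accuracy is well understood. See Hall and Horowitz (2007) and Cai and Yuan (2012) for the functional part, and Guo *et al.* (2021) for the full model.

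Much less is known when the curves may be wrong. Boente *et al.* (2020) stressed that atypical curves act as high-leverage points, and built $MM$-estimators on $B$-spline bases to resist them. Kalogridis and Van Aelst (2023) and Kalogridis and Nagy (2023) studied penalized robust estimators. These papers derive rates under the model and examine contamination numerically. Gao (2020) and Li and Neykov (2026) obtained minimax regression rates under contamination. In their setting an observation is either clean or lost, and most observations are clean.

Functional outliers are often local. Hubert *et al.* (2015) distinguish isolated outliers, which affect a short stretch of a curve, from persistent ones. If a short stretch of every curve is affected, there is no clean majority. This is the functional counterpart of cellwise contamination (Alqallaf *et al.*, 2009), for which Raymaekers and Rousseeuw (2026) and Centofanti *et al.* (2026) give finite-dimensional regression methods.

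The closest theoretical results are also finite-dimensional. Liu *et al.* (2021) used couplings to study mean estimation under coordinate-level corruption. Diakonikolas *et al.* (2025) found the optimal error for regression with an isotropic Gaussian design and corrupted coordinates, and showed that erased coordinates are equally harmful. A curve has a continuum of strongly dependent cells, and recovering the slope is an ill-posed problem, so these results do not apply. To our knowledge, no rate has been established for functional regression with partial outliers.

We give the minimax rate for every profile $\ell_1,\dots,\ell_n$ of outlier extents. This covers casewise contamination, cellwise contamination and everything in between. The formula in the abstract has a simple reading. An alteration on a set of measure $\ell$ is plausible only if its height is about $\ell^H$, so its area is about $\ell^{H+1}$. The natural fluctuation of a curve over a window of width $h$ has area about $h^{H+1}$. At resolution $h$, the curve thus counts as a fraction $\min\{1,(\ell/h)^{H+1}\}$ of a gross outlier.

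The main work is to show that an adversary can do this much damage. We shift the law of a Gaussian process over a wide window while changing each path on at most one much shorter interval. The construction combines $B$-spline subdivision with the reflection coupling of Lindvall and Rogers (1986). A refinement, which slides steep steps already present in the path, shows that the factor $\sqrt{\log n}$ cannot be removed.

Our estimator draws on three known ideas. Differencing removes $\eta_0$ (Yatchew, 1997). Projection in $L^1$ onto a smoothness class repairs a damaged function (compare Zhao and Wan, 2024). The final criterion is a smoothed regression depth (Rousseeuw and Hubert, 1999; Gao *et al.*, 2019).

Section 2 describes the model and the estimators, and Section 3 states the results. Section 4 works out some contamination patterns, and Section 5 lists what remains open. The Appendix contains the proofs.

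## 2 Model and estimators

Write $\|\cdot\|_1$, $\|\cdot\|$ and $\|\cdot\|_\infty$ for the $L^1$, $L^2$ and supremum norms on $[0,1]$. Fix an order $r\ge2$. Let $\mathcal S_j$ be the space of splines of order $r$ with knots $k2^{-j}$, and let $\Pi_j$ be the orthogonal projection onto it. Put $Q_0=\Pi_0$, $Q_j=\Pi_j-\Pi_{j-1}$ and
$$\|f\|_{(t)}^2=\sum_{j\ge0}2^{2jt}\|Q_jf\|^2,\qquad t\in\mathbb R .$$
For $0\le t\le r-1$ this is equivalent to the Sobolev norm of order $t$ (DeVore and Lorentz, 1993). Negative $t$ gives the dual norm.

The clean observations $(y_i,X_i,z_i)$, $1\le i\le n$, are independent copies of a triplet satisfying
$$y=\langle X,\beta_0\rangle+\eta_0(z)+e,\qquad X=\mu(z)+U ,$$
where $z\in[0,1]$, $U\in L^2[0,1]$ and $e\in\mathbb R$ are independent. The process $U$ is centered with covariance operator $\Gamma$. We estimate $\beta_0$, and measure the error in $L^2$ and in the prediction norm $\|f\|_\Gamma=(\mathbb E\langle U,f\rangle^2)^{1/2}$.

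The curves have smoothness $H>0$ and the slope has smoothness $\nu>1/2$, in the sense of Section 3. Throughout,
$$\alpha=H+\tfrac12,\qquad s=\nu+\alpha,\qquad \mathcal B=\{\beta:\|\beta\|_{(\nu)}\le R\}.$$

A *profile* is a vector $\boldsymbol\ell$ with $1\ge\ell_1\ge\dots\ge\ell_n\ge0$. The adversary sees the clean sample and may randomize. It chooses measurable sets $A_1,\dots,A_n\subset[0,1]$ whose measures, sorted decreasingly, are at most $\ell_1,\dots,\ell_n$. It then replaces $X_i$ by any square integrable curve that equals $X_i$ outside $A_i$. If $A_i=[0,1]$, it may also replace $y_i$. The $z_i$ are not altered.

### 2.1 Repairing the curves with $B$-splines

Sort the observations by $z_i$, breaking ties by index, and form $m=\lfloor n/2\rfloor$ disjoint consecutive pairs. Let $D_i$ and $Y_i$ be the differences of the observed curves and responses in the $i$-th pair.

Take $\lambda=\log n$, let $M$ be the constant of Lemma A.1, and define
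$$\mathcal C=\big\{f:\ \|Q_jf\|_\infty\le M2^{-jH}(\lambda+j)^{1/2}\ \text{for all } j\ge0\big\}.$$
This set is convex and compact in $C[0,1]$. The repaired curves are
$$\widehat D_i\in\operatorname*{argmin}_{f\in\mathcal C}\|D_i-f\|_1 .$$

### 2.2 Fitting the slope and selecting the size of the basis

Let $\psi(t)=\max\{-1,\min(1,t)\}$ and $\mathcal U_J=\{u\in\mathcal S_J:\|u\|_{(-\alpha)}\le1\}$. We measure the lack of fit of $\beta$ at resolution $2^{-J}$ by
$$T_J(\beta)=\sup_{u\in\mathcal U_J}\frac1m\sum_{i=1}^m\psi\big(Y_i-\langle\widehat D_i,\beta\rangle\big)\,\psi\big(\langle\widehat D_i,u\rangle\big).$$
Call $J\ge0$ *admissible* if $2^{J(2s+1)}\le n$. The estimator is
$$(\widehat J,\widehat\beta)\in\operatorname{argmin}\big\{T_J(\beta)+2^{-Js}:\ J\text{ admissible},\ \beta\in\mathcal B\cap\mathcal S_J\big\}.$$
All minimizers exist by compactness, and any measurable choice will do. The profile is not used.

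### 2.3 A convex variant

Let $\rho$ be Huber's loss, with $\rho'=\psi$. For a given $J$, let $\check\beta_J$ minimize $\sum_i\rho(Y_i-\langle\widehat D_i,\beta\rangle)$ over $\mathcal B\cap\mathcal S_J$. Both the repair and this fit are convex problems.

## 3 Consistency and minimax results

Fix $R>0$ and $K\ge10$. We assume the following.

**C1:** If $e'$ is an independent copy of $e$, then $\mathbb P(|e-e'|\le1/2)\ge1/K$.

**C2:** For every nonzero $f\in L^2$,
$$K^{-1}\|f\|_{(-\alpha)}\le\|f\|_\Gamma\le K\|f\|_{(-\alpha)},\qquad \mathbb E\exp\{\langle U,f\rangle^2/(K^2\|f\|_\Gamma^2)\}\le2 .$$

**C3:** $\beta_0\in\mathcal B$.

**C4:** The total variation of $\eta_0$ is at most $K$. So is the total variation of $z\mapsto\mu(z)$ in the norm $\|\cdot\|_1$.

Constants $c,C>0$ depend only on $r,H,\nu,R,K$ and may change from line to line. Define
$$\mathfrak R_n(\boldsymbol\ell)=\inf_{\widetilde\beta}\ \sup\ \mathbb E\|\widetilde\beta-\beta_0\|_\Gamma ,$$
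where the supremum runs over models satisfying C1 to C4 and adversaries with profile $\boldsymbol\ell$. Let $\mathfrak R_n^{(2)}(\boldsymbol\ell)$ be the same quantity for the $L^2$ norm.

For a nonzero profile, let $h_*\in(0,1]$ be the unique root of
$$h^s=\frac1n\sum_{i=1}^n\min\{1,(\ell_i/h)^{H+1}\},\tag{3.1}$$
and put $\delta=h_*^s$. For the zero profile put $h_*=\delta=0$. By monotonicity, the infimum in the abstract is of order $n^{-s/(2s+1)}+\delta$.

**Theorem 3.1.** *Assume C1 to C4 and $n\ge3$. For every profile and every adversary, $\mathbb E\|\widehat\beta-\beta_0\|_\Gamma\le C\varrho$ and $\mathbb E\|\widehat\beta-\beta_0\|\le C\varrho^{\nu/s}$, where*
$$\varrho=n^{-s/(2s+1)}+\inf_{0<h\le1}\Big[h^s+\frac1n\sum_{i=1}^n\min\big\{1,(\ell_i/h)^{H+1}\sqrt{\log n}\big\}\Big].$$
*In particular, $\varrho\le n^{-s/(2s+1)}+2\delta\sqrt{\log n}$.*

**Theorem 3.2.** *Let $n_+=\#\{i:\ell_i>0\}$ and $\tau_n=\min\{1,n/(n_+\log n)\}$. For $n\ge C$ and every profile,*
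$$\mathfrak R_n(\boldsymbol\ell)\ge c\big\{n^{-s/(2s+1)}+\tau_n\delta\big\},\qquad \mathfrak R^{(2)}_n(\boldsymbol\ell)\ge c\big\{n^{-\nu/(2s+1)}+\tau_n\delta^{\nu/s}\big\}.$$
*These bounds hold already for Gaussian models with $\eta_0=0$ and $\mu=0$, with the covariance operator and the error law revealed. They also hold if the adversary only erases each curve on an interval $A_i$ and reports that interval.*

Thus $\widehat\beta$ is minimax for all profiles at once, within a factor of order $(\log n)^{3/2}$.

### 3.1 Exact rates of consistency

For the basic two-parameter family there is no logarithmic gap.

**Theorem 3.3.** *Fix $a\in[0,1)$ and $b\ge0$, not both zero, and put $\varepsilon=n^{-a}$ and $\ell=n^{-b}$. Let $\ell_i=\ell$ for $i\le\lceil\varepsilon n\rceil$ and $\ell_i=0$ otherwise. Then, as $n\to\infty$,*
$$\mathfrak R_n(\boldsymbol\ell)\asymp n^{-s/(2s+1)}+\min\Big\{\varepsilon,\big(\varepsilon\ell^{H+1}\sqrt{\log n}\big)^{s/(s+H+1)}\Big\},\qquad \mathfrak R^{(2)}_n(\boldsymbol\ell)\asymp\mathfrak R_n(\boldsymbol\ell)^{\nu/s},$$
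*with constants that may also depend on $a$ and $b$. Both rates are attained by $\widehat\beta$. They do not change if the adversary only erases reported intervals.*

When all altered sets are short, the convex estimator suffices.

**Proposition 3.1.** *Assume C1 to C4, $n\ge3$ and $\ell_1<1$. Let $J$ be admissible and*
$$v=2^{-Js}+\sqrt{2^J/n}+\frac{\log n}n\sum_{i=1}^n(2^J\ell_i)^{H+1}.$$
*Then $\mathbb P(\|\check\beta_J-\beta_0\|_\Gamma>xv)\le C/x+1/n$ for all $x>0$. If $\ell_1\le h_*$, the choice $2^{-J}\asymp\max\{h_*,n^{-1/(2s+1)}\}$ gives $v\le C\{n^{-s/(2s+1)}+\delta\log n\}$.*

The estimator $\widehat\beta$ adapts to the profile but uses $\nu$. No rule for selecting the basis can adapt to both. Liu and Gao (2019) found an obstruction of this kind in density estimation.

**Corollary 3.1.** *Let $\ell_i=n^{-b}$ for all $i$, where $0<b<(s+H+1)/\{(2s+1)(H+1)\}$. Suppose that $\widetilde\beta$ has prediction risk $O(n^{-s/(2s+1)})$ on clean samples, uniformly under C1 to C4. Then, for large $n$, some model with $\beta_0=0$ and some adversary with this profile give $\mathbb E\|\widetilde\beta\|_\Gamma\ge c\,\delta/\log n$. This exceeds the minimax risk for any smoothness $\nu'>\nu$ by a power of $n$.*

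### 3.2 Comments on assumptions C1 to C4

Every error law satisfies C1 for some $K$. No symmetry, density or moments are needed.

The first part of C2 says that the Cameron–Martin space of $\Gamma$ is the Sobolev space of order $H+1/2$. For $r\ge H+3/2$, it holds for Matérn processes of smoothness $H$. With $H=1/2$ it holds for the Ornstein–Uhlenbeck process, and for the untruncated cosine process used in the simulations of Boente *et al.* (2020). The second part of C2 allows non-Gaussian curves.

Condition C4 covers Lipschitz and bounded monotone $\eta_0$, and it allows $X$ to depend on $z$.

## 4 Examples

**Frequency against extent.** If a fraction $\varepsilon$ of the curves is altered on sets of measure $\ell$, then (3.1) gives
$$\delta=\min\big\{\varepsilon,(\varepsilon\ell^{H+1})^{s/(s+H+1)}\big\}.$$
Once $\ell\ge\varepsilon^{1/s}$, partial outliers are as harmful as entirely arbitrary observations. For Ornstein–Uhlenbeck curves and $\nu=2$ we have $s=3$, and the exact rate is
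$$n^{-3/7}+\min\{\varepsilon,\ \varepsilon^{2/3}\ell\,(\log n)^{1/3}\}.$$

**A fixed contaminated area.** Suppose that $n^{-1}\sum_i\ell_i\le A$. Spending this budget on whole curves gives $\delta=A$. Spreading it evenly gives $\delta=A^{(H+1)s/(s+H+1)}$. Since $\min(1,x^{H+1})\le x$, we always have $\delta\le A^{s/(s+1)}$. Up to rounding, equality holds for $\ell=A^{1/(s+1)}$ and $\varepsilon=A^{s/(s+1)}$. The most damaging outliers thus have intermediate extent.

**Estimators based on raw spline scores.** The $MM$-estimators of Boente *et al.* (2020) see a curve only through its inner products with finitely many $B$-splines. These are linearly independent on any set that meets every knot interval in positive measure. If all $\ell_i>0$, however small, the adversary can therefore assign arbitrary scores to every curve. Some repair must come before the scores are computed.

**Missing fragments.** Filling erased parts with zeros is a permitted alteration. Our theorems therefore also give the minimax rates for partially observed curves when the missing parts may depend arbitrarily on the data, a situation related to that of Liebl and Rameseder (2019). In particular, an oracle that locates the damage would not improve the rates in Theorem 3.3.

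## 5 Conclusion

One equation, (3.1), describes how the frequency and extent of functional outliers limit the estimation of the slope. Repairing the curves and then fitting with bounded scores attains this limit.

Several questions remain. For general profiles the bounds differ by logarithmic factors. The estimator uses $H$, $\nu$, $R$ and $K$, and its criterion is not convex; Proposition 3.1 gives a convex substitute only for short outliers. We have treated $\eta_0$ as a nuisance, left $z$ uncontaminated, and assumed that the curves are recorded continuously.

## A Appendix

We use standard properties of splines (Schumaker, 1981, Chapter 4). Elements of $\mathcal S_j$ are polynomials on intervals of length $2^{-j}$. Hence there is a set $\mathcal G_j$ of $r2^j$ points such that
$$\|f\|_\infty\le C\max_{t\in\mathcal G_j}|f(t)|,\qquad\|f\|_\infty\le C2^{j/2}\|f\|,\qquad f\in\mathcal S_j.\tag{A.1}$$
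By duality, for any $f$,
$$\|\Pi_jf\|\le C2^{j/2}\|f\|_1,\qquad\|\Pi_jf\|_\infty\le C_02^j\|f\|_1.\tag{A.2}$$
For $\beta\in\mathcal B$ and $u\in\mathcal U_J$, (A.1) and the definition of the norms give
$$\|\beta\|_\infty\le C,\qquad\|\beta-\Pi_J\beta\|_{(-\alpha)}\le R2^{-Js},\qquad\|u\|_\infty\le C2^{J(H+1)}.\tag{A.3}$$

### A.1 Proofs of Theorem 3.1 and Proposition 3.1

Let $V_i,\xi_i,\mu_i,\eta_i$ be the differences of $U,e,\mu(z),\eta_0(z)$ within the $i$-th pair. The pairing depends only on the $z$'s. So the $(V_i,\xi_i)$ are independent copies of a pair $(V,\xi)$ with independent components, and $\xi$ is symmetric. By C4, $\sum_i\|\mu_i\|_1\le K$ and $\sum_i|\eta_i|\le K$.

Put $\omega(\ell)=\ell^{H+1}\{\lambda+\log(1/\ell)\}^{1/2}$ and $\omega(0)=0$. This function increases on $[0,1]$ and satisfies $\omega(\min\{1,2\ell\})\le2^{H+1}\omega(\ell)$. Since $\lambda=\log n$,
$$\omega(\ell)\le(3\log n)^{1/2}\big(\ell^{H+1}+n^{-2(H+1)}\big).\tag{A.4}$$

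**Lemma A.1.** *There is a constant $M$ for which the following hold.*

*a) $\mathbb P(V\notin\mathcal C)\le e^{-2\lambda}$.*

*b) Let $V\in\mathcal C$, and suppose that $D=V+\mu$ outside a set $A$ of measure at most $\ell\le1$. Then every minimizer $\widehat D$ of $\|D-f\|_1$ over $\mathcal C$ satisfies $\|\widehat D-V\|_1\le C\{\omega(\ell)+\|\mu\|_1\}$.*

*Proof.* a) We can write $(Q_jV)(t)=\langle V,k\rangle$ with $k$ in the range of $Q_j$. By (A.1), $\|k\|\le C2^{j/2}$, so $\|k\|_{(-\alpha)}\le C2^{-jH}$. Condition C2 and a union bound over the sets $\mathcal G_j$ give
$$\mathbb P(V\notin\mathcal C)\le2r\sum_{j\ge0}2^j\exp\{-cM^2(\lambda+j)\}.$$
This is at most $e^{-2\lambda}$ for large $M$.

b) Put $\Delta=\widehat D-V$. Then
$$0\ge\|D-\widehat D\|_1-\|D-V\|_1\ge\int_{A^c}|\Delta|-2\|\mu\|_1-\int_A|\Delta| ,$$
so $\|\Delta\|_1\le2\ell\|\Delta\|_\infty+2\|\mu\|_1$. This settles the case $\ell=0$. Both $V$ and $\widehat D$ lie in $\mathcal C$, so (A.2) gives, for every $j\ge0$,
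$$\|\Delta\|_\infty\le C_02^j\|\Delta\|_1+C2^{-jH}(\lambda+j)^{1/2}.$$
If $0<4C_0\ell\le1$, take the largest $j$ with $4C_0\ell2^j\le1$, and absorb the first term into the left side of the bound for $\|\Delta\|_1$. If $4C_0\ell>1$, use $\|\Delta\|_\infty\le C\lambda^{1/2}$. ∎

Define $\Psi(t)=\mathbb E\psi(\xi+t)$ and
$$G(\beta,u)=\mathbb E\,\psi(\xi+\langle V,\beta_0-\beta\rangle)\,\psi(\langle V,u\rangle).$$
The function $\Psi$ is odd, nondecreasing and 1-Lipschitz. By C1, $\Psi(t)\ge K^{-1}\min(t,1/2)$ for $t\ge0$. By C2 and the Paley–Zygmund inequality, $\mathbb P(|\langle V,u\rangle|\ge1/K)\ge c$ whenever $\|u\|_{(-\alpha)}=1$. For such $u$ and $0\le x\le2R$, it follows that
$$\mathbb E\,\Psi(x\langle V,u\rangle)\langle V,u\rangle\ \ge\ \mathbb E\,\Psi(x\langle V,u\rangle)\psi(\langle V,u\rangle)\ \ge\ cx.\tag{A.5}$$

**Lemma A.2.** *For $\beta\in\mathcal B$ and $J\ge0$,*
$$c\|\beta-\beta_0\|_{(-\alpha)}-C2^{-Js}\le\sup_{u\in\mathcal U_J}G(\beta,u)\le C\|\beta-\beta_0\|_{(-\alpha)}.$$

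*Proof.* We have $G(\beta,u)=\mathbb E\,\Psi(\langle V,\beta_0-\beta\rangle)\psi(\langle V,u\rangle)$, which gives the upper bound. Let $d=\Pi_J(\beta_0-\beta)$. By (A.3), replacing $\beta_0-\beta$ by $d$ changes both $G$ and the norm by at most $C2^{-Js}$. If $d\ne0$, apply (A.5) with $x=\|d\|_{(-\alpha)}\le2R$ and $u=d/x$. If $d=0$, take $u=0$. ∎

Let
$$W_J=\sup_{\beta\in\mathcal B,\,u\in\mathcal U_J}\Big|\frac1m\sum_{i=1}^m\psi(Y_i-\langle\widehat D_i,\beta\rangle)\psi(\langle\widehat D_i,u\rangle)-G(\beta,u)\Big| .$$

**Lemma A.3.** *For admissible $J$,*
$$\mathbb EW_J\le C\sqrt{2^J/n}+\frac Cn\sum_{i=1}^n\min\big\{1,(2^J\ell_i)^{H+1}\sqrt{\log n}\big\}.$$

*Proof.* We first compare the $i$-th summand with its ideal version $\psi(\xi_i+\langle V_i,\beta_0-\beta\rangle)\psi(\langle V_i,u\rangle)$. They always differ by at most 2. If the responses in the pair are intact, then
$$Y_i-\langle\widehat D_i,\beta\rangle=\xi_i+\langle V_i,\beta_0-\beta\rangle+\eta_i+\langle\mu_i,\beta_0\rangle-\langle\widehat D_i-V_i,\beta\rangle.\tag{A.6}$$
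By (A.3), the two summands then differ by at most
$$C2^{J(H+1)}\big(\|\widehat D_i-V_i\|_1+\|\mu_i\|_1\big)+|\eta_i| .$$
For pairs with $V_i\in\mathcal C$, apply Lemma A.1 b) to the union of the two altered sets. A pair with an altered response contains a set of measure 1, for which $\min\{1,2^{J(H+1)}\omega(1)\}=1$. The average difference is therefore at most
$$\frac2m\#\{i:V_i\notin\mathcal C\}+\frac{C2^{J(H+1)}}n+\frac Cn\sum_{i=1}^n\min\{1,2^{J(H+1)}\omega(\ell_i)\}.$$
The first term has mean at most $2n^{-2}$. The second is at most $C\sqrt{2^J/n}$, because $2^{J(2H+1)}\le n$. For the third, use (A.4).

It remains to bound the deviation of the ideal average from $G$. Write the product of the two bounded factors as $f_1f_2=\{(f_1+f_2)^2-(f_1-f_2)^2\}/4$. Apply symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12), with independent random signs $\epsilon_i$. The expected supremum is at most a constant times
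$$m^{-1/2}+R\,\mathbb E\Big\|\frac1m\sum_i\epsilon_iV_i\Big\|+\mathbb E\Big\|\Pi_J\frac1m\sum_i\epsilon_iV_i\Big\|_{(\alpha)} .$$
By C2, $\mathbb E\|V\|^2\le C\sum_j2^{j(1-2\alpha)}\le C$ and $\mathbb E\|\Pi_JV\|_{(\alpha)}^2\le C2^J$. The display is thus at most $C\sqrt{2^J/n}$. ∎

*Proof of Theorem 3.1.* Fix an admissible $J$. By Lemma A.2 and (A.3), $T_J(\Pi_J\beta_0)\le W_J+C2^{-Js}$. Hence
$$T_{\widehat J}(\widehat\beta)+2^{-\widehat Js}\le Z:=W_J+(C+1)2^{-Js}.$$
Let $J_0=\min(J,\widehat J)$. Both $T_j$ and $W_j$ are nonnegative and nondecreasing in $j$. So $T_{J_0}(\widehat\beta)$, $W_{J_0}$ and $2^{-J_0s}$ are all at most $Z$. Lemma A.2 at level $J_0$ then gives $\|\widehat\beta-\beta_0\|_{(-\alpha)}\le CZ$.

Given $h\in(0,1]$, put $h'=\max\{h,n^{-1/(2s+1)}\}$ and choose $J$ with $h'\le2^{-J}<2h'$. This $J$ is admissible, and Lemma A.3 and C2 give the prediction bound. The $L^2$ bound follows from Jensen's inequality and the Hölder inequality $\|f\|\le\|f\|_{(-\alpha)}^{\nu/s}\|f\|_{(\nu)}^{\alpha/s}$. For the last assertion take $h=h_*$, or let $h\to0$ if the profile is zero. ∎

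*Proof of Proposition 3.1.* With probability at least $1-1/n$, all $V_i$ lie in $\mathcal C$. On this event,
$$|\langle V_i,u\rangle|\le\|\Pi_JV_i\|_{(\alpha)}\le C2^{J/2}\sqrt{\log n},\qquad u\in\mathcal U_J .$$
Let $L(\beta)$ be the average of $\rho(Y_i-\langle\widehat D_i,\beta\rangle)$, and $L^\circ(\beta)$ the average of $\rho(\xi_i+\langle V_i,\beta_0-\beta\rangle)$. By (A.3), (A.4), (A.6) and Lemma A.1, their derivatives at any $\beta\in\mathcal B$ in any direction $u\in\mathcal U_J$ differ by at most
$$C\big(2^{J(H+1)}+2^{J/2}\sqrt{\log n}\big)\,\frac1m\sum_i\big(\|\widehat D_i-V_i\|_1+\|\mu_i\|_1+|\eta_i|\big)\le Cv .$$

Put $\beta_J=\Pi_J\beta_0$ and $t=xv$. Consider those $\beta\in\mathcal B\cap\mathcal S_J$ with $\|\beta-\beta_J\|_{(-\alpha)}=t$. Integrating the derivative along the segment from $\beta_J$ gives
$$L(\beta)-L(\beta_J)\ge L^\circ(\beta)-L^\circ(\beta_J)-Ctv .$$
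By (A.3) and (A.5), the increment of $L^\circ$ has mean at least $ct^2-Ct2^{-Js}$. By symmetrization and contraction, its largest deviation from the mean has expectation at most $Ct\sqrt{2^J/n}$.

For $x\ge C$, Markov's inequality shows that $L(\beta)>L(\beta_J)$ for all such $\beta$, except with probability $C/x+1/n$. Convexity then forces $\|\check\beta_J-\beta_J\|_{(-\alpha)}<t$. Adding the approximation error in (A.3) and adjusting constants completes the proof. ∎

### A.2 Proofs of Theorem 3.2 and Corollary 3.1

For a finite signed measure, $\|\cdot\|_{\rm v}$ denotes the total mass of its variation. We write $\mathsf RF$ for the image of a measure $F$ under a map $\mathsf R$. The next lemma shows that a long chain of moves can be carried out with at most one move per observation.

**Lemma A.4.** *Let $P,P'$ be probability measures on a Polish space, $F_1,\dots,F_L$ finite measures, and $\mathsf R_1,\dots,\mathsf R_L$ measurable maps. Suppose that*
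$$\Big\|P'-P-\sum_l(\mathsf R_lF_l-F_l)\Big\|_{\rm v}\le\zeta,\qquad\Big\|\Big(\sum_lF_l-P\Big)_+\Big\|_{\rm v}\le\zeta .$$
*Then there are $O\sim P$, $O'\sim P'$ and a label $\iota\in\{0,\dots,L\}$ with $\mathbb P(\iota=l)\le\|F_l\|_{\rm v}$ for $l\ge1$. With probability at least $1-2\zeta$ we have $O'=\mathsf R_\iota O$, where $\mathsf R_0$ is the identity.*

*Proof.* Let $p$ and $q_l$ be densities of $P$ and $F_l$ with respect to a common measure, and let $q=\sum_lq_l$. Given $O$, choose $\iota=l$ with probability $q_l/\max(p,q)$, and $\iota=0$ otherwise. Then $\mathsf R_\iota O$ has law $P+\sum_l(\mathsf R_l\widetilde F_l-\widetilde F_l)$, where $\widetilde F_l\le F_l$ and
$$\sum_l\|F_l-\widetilde F_l\|_{\rm v}=\int(q-p)_+\le\zeta .$$
This law is within $3\zeta$ of $P'$ in $\|\cdot\|_{\rm v}$. Couple it maximally with $P'$. ∎

**Reflections.** Consider a Euclidean space with inner product $[\cdot,\cdot]$ and norm $|\cdot|$. Let $\gamma_w=N(w,I)$,and let $f_w(x)=\exp([w,x]-|w|^2/2)$ be its density with respect to $\gamma_0$. The reflection $\mathsf R$ in the hyperplane bisecting $w$ and $w'$ exchanges $\gamma_w$ and $\gamma_{w'}$. Hence $F=(\gamma_w-\gamma_{w'})_+$ satisfies
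$$\gamma_{w'}-\gamma_w=\mathsf RF-F,\qquad F\le\gamma_w,\qquad\|F\|_{\rm v}\le|w'-w|.\tag{A.7}$$
The map $\mathsf R$ moves points parallel to $w'-w$. When the points are curves, it alters them only on the support of $w'-w$.

**From couplings to risks.** Suppose that samples from two models, with slopes $\beta$ and $\beta'$, can be coupled so that the following event has probability at least $0.9$: the $(y_i,z_i)$ agree, and the curves agree outside intervals $A_i$ that conform to the profile. Under either model, the adversary draws the rest of the coupling from its conditional law. On this event it erases the curves on the $A_i$ and reports these intervals. Otherwise it does nothing.

The two observed samples then coincide with probability at least $0.9$. For any estimator and any fixed norm, the two risks add up to at least $0.9$ times the norm of $\beta-\beta'$.

**The perturbation.** Let $\Gamma_0=\sum_j2^{-2j\alpha}Q_j$. This operator has finite trace, and $\|f\|_{\Gamma_0}=\|f\|_{(-\alpha)}$. Below, $\eta_0=0$, $\mu=0$ and $z$ is uniform.

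Let $B\in\mathcal S_J$ be a $B$-spline with simple knots. Its support has length $r2^{-J}$, its integral is $2^{-J}$, and $\|B\|\asymp2^{-J/2}$. Moreover,
$$\|B\|_{(\alpha)}\asymp2^{JH}.\tag{A.8}$$
The upper bound is immediate. For the lower bound, (A.2) gives a constant $k$ such that $\|\Pi_{J-k}B\|\le\|B\|/2$ when $J\ge k$, and hence $\|B\|_{(\alpha)}\ge2^{(J-k)\alpha}\|B\|/2$. For $J<k$, use $\|B\|_{(\alpha)}\ge\|B\|$.

By knot insertion, for each $j\ge J$ the function $B$ is a combination, with coefficients in $[0,1]$, of $N\asymp2^{j-J}$ consecutive $B$-splines of level $j$. Their supports lie in that of $B$.

Put $g=B/\|B\|_{(\alpha)}$ and, for $\theta>0$, $\beta_1=\theta\Gamma_0^{-1}g\in\mathcal S_J$. Since $\langle\beta_1,g\rangle=\theta$,
$$\|\beta_1\|_{(-\alpha)}=\theta,\qquad\|\beta_1\|_{(\nu)}\le2^{Js}\theta,\qquad\|\beta_1\|\ge\theta/\|g\|\ge c\,2^{J\alpha}\theta.\tag{A.9}$$

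*Proof of Theorem 3.2.*

*Step 1: the clean term.* Take $X\sim N(0,\Gamma_0)$, standard normal errors and $2^J\asymp n^{1/(2s+1)}$. Let $(\phi_k)$ be an orthonormal basis of the range of $Q_J$. For small $c$, the slopes $c\,n^{-1/2}2^{J\alpha}\sum_k\pm\phi_k$ lie in $\mathcal B$. Changing one sign gives Kullback–Leibler divergence $2c^2$ between the sample laws.

By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), any estimator gets a fixed positive fraction of the signs wrong on average. It therefore gets a fixed fraction wrong with probability bounded away from zero. This gives the terms $n^{-s/(2s+1)}$ and $n^{-\nu/(2s+1)}$.

*Step 2: the hypotheses.* Assume $n_+\ge1$. Let $J$ be minimal with $r2^{-J}\le h_*/4$. Put $\tau=\tau_0\tau_n$ and $\theta=\tau\delta$, where $\tau_0$ is a small constant. Then $\theta\le1/2$, and $\beta_1\in\mathcal B$ by (A.9).

Let $\Gamma_1=\Gamma_0-\theta^2g\otimes g$, so that $\frac34\Gamma_0\preceq\Gamma_1\preceq\Gamma_0$. For $\vartheta\in\{-1,0,1\}$, define $P_\vartheta$ by
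$$y\sim N(0,1),\qquad X\mid y\sim N(\vartheta\theta yg,\Gamma_1).$$
Under $P_{\pm1}$, the curve has covariance $\Gamma_0$, and $y=\langle X,\pm\beta_1\rangle+e$ with an independent error $e\sim N(0,1-\theta^2)$. Under $P_0$ the slope is zero. All three models satisfy C1 to C4.

*Step 3: subdivision.* Let $a_i=\min\{1,(\ell_i/h_*)^{H+1}\}$, so that $\sum_ia_i=n\delta$. For each $i\le n_+$ we write $g=\sum_kg_{ik}$, where each $g_{ik}$ is a spline supported on an interval of length at most $\ell_i$, and
$$\sum_k\|g_{ik}\|_{(\alpha)}\le C/a_i .$$
If $\ell_i\ge r2^{-J}$, a single term suffices. Otherwise, subdivide $B$ at the first level $j$ with $r2^{-j}\le\ell_i$. By (A.8) the sum of the norms is at most $C2^{(j-J)(H+1)}\le C/a_i$.

It follows that $\theta g$ is the sum of the pieces $\tau a_ig_{ik}/n$. We say that these pieces have *type* $i$. The norms of the pieces of any one type add up to at most $C\tau/n$.

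*Step 4: coupling one observation.* Fix $\vartheta\ne\vartheta'$ and condition on $y$ with $|y|\le2\sqrt{\log n}$. All pieces lie in one space $\mathcal S_{j^*}$. The component $X-\Pi_{j^*}X$ is independent of $(y,\Pi_{j^*}X)$ and has the same law in all three models, so we leave it unchanged.

Give $\mathcal S_{j^*}$ the Mahalanobis norm of $\Gamma_1$, which satisfies $|\cdot|\le2\|\cdot\|_{(\alpha)}$. After recentering, we must pass from $\gamma_0$ to $\gamma_{w_L}$. Here $w_l=v_1+\dots+v_l$, and the $v_l$ are the pieces multiplied by $(\vartheta'-\vartheta)y$. Apply (A.7) to each step from $w_{l-1}$ to $w_l$. The sum of the measures $F_l$ has density
$$S=\sum_l(f_{w_{l-1}}-f_{w_l})_+$$
with respect to $\gamma_0$.

Let $\kappa=\sum_l|v_l|$ and $k=2\log n$. For small $\tau_0$,
$$\kappa\sqrt k\le C\tau n_+(\log n)/n\le1/5 .$$
With $w=w_{l-1}+tv_l$, we have $|w|\le\kappa$ and
$$f_{w_l}(x)-f_{w_{l-1}}(x)=\int_0^1[v_l,x-w]f_w(x)\,dt .$$
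In $L^{2k}(\gamma_0)$, the two factors of the integrand have norms at most $|v_l|(\sqrt{2k}+\kappa)$ and $e^{k\kappa^2}$. The Hölder and Minkowski inequalities give
$$\|S\|_{L^k(\gamma_0)}\le\kappa(\sqrt{2k}+\kappa)e^{k\kappa^2}\le e^{-1}.$$
Hence $\mathbb E(S-1)_+\le\mathbb ES^k\le n^{-2}$.

When $|y|>2\sqrt{\log n}$, which has probability at most $n^{-2}$, set all $F_l=0$. After integrating over $y$, Lemma A.4 applies to $P_\vartheta$ and $P_{\vartheta'}$ with $\zeta=2n^{-2}$. A move of type $i$ keeps $y$ and alters the curve on an interval of length at most $\ell_i$. By (A.7), such a move has probability at most $C\tau\,\mathbb E|y|/n\le1/(20n)$.

*Step 5: the budget.* Couple $n$ observations independently in this way. The probability that more than $k$ of them make a move of type at most $k$ is bounded by
$$\binom n{k+1}\Big(\frac k{20n}\Big)^{k+1}\le\Big(\frac e{20}\Big)^{k+1}.$$
The sum over $k\ge1$ is less than $0.03$. Outside these events, the $k$-th smallest type is at least $k$, so the $k$-th longest interval has length at most $\ell_k$.

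The coupling therefore conforms to the profile with probability at least $0.97-4/n\ge0.9$. Taking $\vartheta=-1$ and $\vartheta'=1$, and using (A.9), gives the terms $\tau_n\delta$ and $\tau_n\delta^{\nu/s}$. ∎

*Proof of Corollary 3.1.* Use the same coupling with $\vartheta=0$ and $\vartheta'=1$. Under $P_0$, the adversary replaces each curve by its partner whenever the coupling conforms to the profile. The observed sample then equals a clean sample from $P_1$ with probability at least $0.9$.

Here $\delta=n^{-b(H+1)s/(s+H+1)}$, and $\theta=\tau_0\delta/\log n$ is of larger order than $n^{-s/(2s+1)}$. By Markov's inequality, $\|\widetilde\beta-\beta_1\|_{(-\alpha)}\le\theta/2$ with probability at least $0.8$ for large $n$. On that event $\|\widetilde\beta\|_{(-\alpha)}\ge\theta/2$. The last assertion follows from Theorem 3.1, because both exponents of the rate increase strictly with $s$. ∎

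### A.3 Proof of Theorem 3.3

To gain the factor $\sqrt{\log n}$, we make fewer and larger moves. This requires control of the partial sums of the subdivision.

Subdivide $B$ at a level $j>J$ into $N\asymp2^{j-J}$ terms, ordered from left to right. Let $w_l$ be the sum of the first $l$ terms divided by $\|B\|_{(\alpha)}$, so that $w_0=0$ and $w_N=g$. In this section $|\cdot|=\|\cdot\|_{(\alpha)}$.

**Lemma A.5.** *We have $|w_l|\le CN^H$ for all $l$. For any numbers $b_l\in[-1,1]$,*
$$\Big|\frac1{N+1}\sum_{l=0}^Nb_lw_l\Big|\le C\sqrt{\log N}\;N^{H-\min(H,1/2)} .$$

*Proof.* For $J\le i\le j$, subdivide $B$ at level $i$, and let $B^{i,x}\in\mathcal S_i$ be the sum of the terms whose support begins at or before $x$. Then $0\le B^{i,x}\le B\le1$. Also, $B^{i,x}$ equals $B$ to the left of $x$ and vanishes to the right of $x+r2^{-i}$.

For $l\ge1$ we have $|B|\,w_l=B^{j,x_l}$, where the points $x_l$ are spaced $2^{-j}$ apart. The function $E_{il}=B^{j,x_l}-B^{i,x_l}$ is bounded by 1 and supported in $[x_l,x_l+r2^{-i}]$. Since $Q_{i+1}B^{j,x_l}=Q_{i+1}E_{il}$, we get $\|Q_{i+1}B^{j,x_l}\|\le C2^{-i/2}$. The levels up to $J$ contribute at most $2^{J\alpha}\|B\|\le C2^{JH}$ to the norm. Hence
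$$|B^{j,x_l}|^2\le C\sum_{i=J}^j2^{2iH}\le C2^{2jH}.$$

Each point lies in the support of at most $C2^{j-i}$ of the $E_{il}$. So $(N+1)^{-1}\sum_lb_lE_{il}$ is bounded by $C2^{J-i}$ and supported in the support of $B$. Its $L^2$ norm is at most $C2^{J/2-i}$. Therefore
$$\Big|\frac1{N+1}\sum_{l\ge1}b_lB^{j,x_l}\Big|^2\le C\sum_{i=J}^j2^{2iH+J-i}\le C2^{2JH}(\log N)\max(1,N^{2H-1}).$$
Divide both bounds by $|B|^2$ and use (A.8). ∎

*Proof of Theorem 3.3.* Constants may now depend on $a$ and $b$. Put
$$h=\big(\varepsilon\ell^{H+1}\sqrt{\log n}\big)^{1/(s+H+1)},\qquad\text{so that}\qquad h^s=\varepsilon(\ell/h)^{H+1}\sqrt{\log n}.$$
The upper bounds follow from Theorem 3.1, by evaluating the infimum at this $h$ and at $\varepsilon^{1/s}$.

If $bs\le a$, then $a>0$, $\delta\ge\varepsilon$, and $\tau_n=1$ for large $n$. Theorem 3.2 then gives the lower bounds. From now on assume $bs>a$. It remains to prove lower bounds of order $h^s$ and $h^\nu$.

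*Step 1: the hypotheses.* Choose $J$ with $h/2<2^{-J}\le h$, and let $j$ be minimal with $r2^{-j}\le\ell$. Then $N\asymp h/\ell$, so $n^{a_1}\le N\le n^C$ for some $a_1>0$ and large $n$. Put
$$\theta=\tau h^s,\qquad t=\kappa\sqrt{\log n}\,N^{-H}.$$
We first fix an integer $q$ with $(q+1)a_1H/2\ge3$. We then choose a constant $\kappa\in(0,1]$, and finally a small constant $\tau$. For large $n$,
$$\theta\le t\le n^{-a_1H/2},\qquad(N+1)\theta/t\le C\tau\varepsilon/\kappa.\tag{A.10}$$

Under $P_\pm$, let $X\sim N(0,\Gamma_0)$ and $y=\langle X,\pm\beta_1\rangle+e$, where $e$ has the standard logistic density $\varphi$. By (A.9), these models satisfy C1 to C4 for small $\tau$. We use the bounds $|\varphi^{(i)}|\le C_i\varphi$ and $e^{-|u|}\le\varphi(y+u)/\varphi(y)\le e^{|u|}$.

As before, only $x=\Pi_jX$ will be moved. It has law $\gamma_0$ in $(\mathcal S_j,|\cdot|)$. With $Z=[g,x]\sim N(0,1)$, the density of $P_\pm$ with respect to $dy\,\gamma_0(dx)$ is $\varphi(y\mp\theta Z)$.

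*Step 2: reduction to Gaussian shifts.* We claim that there are measurable functions $c_1(y),\dots,c_q(y)$, with $|c_k(y)|\le C\theta/t$, such that
$$\varphi(y-\theta Z)-\varphi(y+\theta Z)=\varphi(y)\sum_{k=1}^qc_k(y)\,(f_{ktg}-1)+\text{remainder},\tag{A.11}$$
where the remainder has norm at most $n^{-2}$ in $L^1(dy\,d\gamma_0)$.

By Taylor's theorem, the left side equals $\varphi(y)$ times an odd polynomial in $Z$ of degree at most $q$, up to an error of norm $C\theta^{q+1}$. The coefficient of $Z^i$ is bounded by $C\theta^i$. In terms of Hermite polynomials, this polynomial is $\sum_{i=1}^qd_i(y)\mathrm{He}_i(Z)/i!$, with $|d_i(y)|\le C\theta^i$. On the other hand,
$$f_{ktg}-1=\sum_{i\ge1}(kt)^i\,\mathrm{He}_i(Z)/i! ,$$
and the terms with $i>q$ have total $L^2(\gamma_0)$ norm at most $Ct^{q+1}$.

Let the $c_k(y)$ solve the Vandermonde system $\sum_kc_kk^i=d_i/t^i$, $1\le i\le q$. Since $\theta\le t$, the solution is bounded by $C\theta/t$. The total error is at most $Ct^{q+1}\le Cn^{-3}$, which proves the claim.

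*Step 3: the moves.* Write
$$\gamma_{ktg}-\gamma_0=\sum_{l=1}^N(\gamma_{ktw_l}-\gamma_{ktw_{l-1}}).$$
Apply (A.7) to each term, reversing its direction when $c_k(y)<0$, and weight it by $\varphi(y)|c_k(y)|\,dy$. By (A.11), the resulting measures and reflections satisfy the first condition of Lemma A.4, with $P=P_-$ and $P'=P_+$. Each reflection keeps $y$ and alters the curve on one interval of length at most $\ell$.

Let
$$S_k=\frac1{N+1}\sum_{l=0}^Nf_{ktw_l}.$$
By (A.7) and (A.10), if $\tau$ is small relative to $\kappa$, the sum of the measures has density at most
$$\varphi(y)\,\frac{\varepsilon}{20q}\sum_{k=1}^qS_k .\tag{A.12}$$
In particular, their total mass is at most $\varepsilon/20$.

*Step 4: domination.* We show that $\mathbb E(S_k-2)_+\le2n^{-3}$. Put $a_2=a_1\min(H,1/2)/4$. Let $\bar S_k$ be obtained from $S_k$ by truncating each $f_{ktw_l}$ at $n^{a_2}$.

By Lemma A.5, $|ktw_l|^2\le C\kappa^2\log n$. Fix an integer $p$ with $a_2(p-1)\ge4$. For $w=ktw_l$,
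$$\mathbb E(f_w-n^{a_2})_+\le n^{-a_2(p-1)}\,\mathbb Ef_w^p=n^{-a_2(p-1)}e^{p(p-1)|w|^2/2}\le n^{-3},$$
provided $\kappa$ is small. This fixes $\kappa$ and gives $\mathbb E(S_k-\bar S_k)\le n^{-3}$.

The gradient of $\bar S_k$ has the form $n^{a_2}kt\,(N+1)^{-1}\sum_lb_lw_l$, with $b_l\in[0,1]$. By Lemma A.5, its norm is at most
$$Cn^{a_2}(\log n)N^{-\min(H,1/2)}\le n^{-a_2}$$
for large $n$. Since $\mathbb E\bar S_k\le1$, Gaussian concentration gives $\mathbb P(\bar S_k>2)\le\exp(-n^{2a_2}/2)$. As $\bar S_k\le n^{a_2}$, the bound on $\mathbb E(S_k-2)_+$ follows.

The density (A.12) is at most $\varphi(y)\{1/10+\sum_k(S_k-2)_+\}$. The density of $P_-$ is at least $\varphi(y)/e$ when $|Z|\le1/\theta$. The mass in the second condition of Lemma A.4 is therefore at most
$$2qn^{-3}+\mathbb P(|Z|>1/\theta)\le n^{-2}.$$

*Step 5: conclusion.* Lemma A.4 applies with $\zeta=n^{-2}$. Couple $n$ observations independently. The expected number of moves is at most $\varepsilon n/20$. With probability at least $0.95-2/n\ge0.9$, the two samples therefore differ in at most $\varepsilon n$ curves, each on one interval of length at most $\ell$. By (A.9), the two minimax risks are at least $ch^s$ and $ch^\nu$. ∎
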